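\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\risk}{\mathcal R_n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Rate of HSIC Estimation with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

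\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) is the norm of the centered cross-covariance operator. From $n$ complete records in $\R^d$, both can be estimated at the optimal rate $n^{-1/2}$. We study what happens when each entry is observed independently with probability $p$, so that only a fraction $p^d$ of the records is complete. We allow all Borel distributions and a class of translation-invariant kernels that includes the Gaussian, Laplace and Mat\'ern kernels. We prove that for $n\ge(4/p)^d$ the minimax error of HSIC estimation is of order
\[
n^{-1/2}\max\Big\{1,\frac{1+p^2}{4p^2}\Big\}^{d/4},
\]
with constants free of $d$, $p$ and the kernel. The missing entries thus cost only a constant factor exactly when $p\ge1/\sqrt3$. The operator, in contrast, has the large-sample rate $(np^d)^{-1/2}$, which is attained by discarding all incomplete records. We also treat high dimensions, where typically no record is complete. There, up to powers of $\log(nd)$, the minimax rate of squared HSIC is $n^{-\frac12\min\{1,p/(1-p)\}}$ for every $p$, and HSIC itself keeps the rate $n^{-1/2}$ for $p>1/\sqrt2$. The operator loses a power of $n$ for every $p<1$.
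\end{abstract}

\section{Introduction}

A bounded kernel maps each probability measure to its mean embedding, a point of a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the maximum mean discrepancy (MMD; \citealp{gretton12}). The MMD between a joint distribution and the product of its marginals is the Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05,pfister18}), and the difference of these two embeddings is the centered cross-covariance operator. HSIC is a standard tool in independence testing \citep{pfister18}, feature selection \citep{song12} and causal discovery \citep{mooij16}.

For complete data the optimal rate of estimation is known. \citet{tolstikhin16,tolstikhin17} showed that it is $n^{-1/2}$ for MMD and for mean embeddings. \citet{kalinke24} proved the same for HSIC and for the cross-covariance operator with translation-invariant kernels on $\R^d$, and \citet{cribeiro26} extended these results to topological spaces and unbounded kernels. As \citet[Remark~1(d)]{kalinke24} point out, the rate for an embedding does not determine the rate for its norm. In all of these results, however, the two coincide.

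Multivariate data are often incomplete. Suppose that every entry is observed independently with probability $p$. An entry of a covariance matrix involves at most two coordinates, and the loss in estimating it depends on $p$ only \citep[see][]{lounici14}. A single evaluation of a Gaussian kernel involves all $d$ coordinates. For $d=200$ and $p=0.9$, a record is complete with probability below $10^{-9}$, and the usual estimators have no data to work with. Earlier work provides MMD tests that stay valid under arbitrary missingness \citep{zeng24}, MMD estimators for a missing group label \citep{goldstein21}, and high-dimensional independence tests for incomplete data \citep{cuparic26}. We are not aware of any minimax rate for HSIC or MMD with missing entries. The closest minimax theory is that of lossy population recovery \citep{dvir12,moitra13,de17,polyanskiy17}, which concerns the probabilities of individual binary strings.

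Our \textbf{contributions} are the following.
\begin{itemize}
\item We determine the minimax error of HSIC estimation jointly in $n$, $d$ and $p$, up to constant factors, for $n\ge(4/p)^d$. There is a phase transition at $p=1/\sqrt3$. Up to about $42\%$ of the entries can be erased at the cost of a constant factor, and beyond that point the cost is exponential in $d$.
\item We show that the cross-covariance operator has no such phase. In large samples, no estimator improves on complete-case analysis by more than a constant factor.
\item We give upper bounds that hold for all $n$ and depend only logarithmically on $d$. They yield the exact high-dimensional exponent of squared HSIC for every $p$, and that of HSIC for $p>1/\sqrt2$. For $1/\sqrt2<p<1$, HSIC and the operator have different minimax exponents.
\end{itemize}

Section~\ref{sec:not} fixes the notation and the model. Section~\ref{sec:res} states the results, and Section~\ref{sec:proofs} proves them. Two auxiliary lemmas are in Appendix~\ref{app:aux}, and the standard theorems that we quote are in Appendix~\ref{app:ext}.

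\section{Notations}\label{sec:not}

We write $[d]=\{1,\dots,d\}$ and $u_+=\max\{u,0\}$. For a vector $v$ in a Hilbert space, $vv^*$ is the operator $f\mapsto\langle v,f\rangle v$. The Hilbert-Schmidt norm is $\|\cdot\|_\HS$ and the semidefinite order is $\preceq$. Total variation distance and chi-squared divergence are $\TV$ and $\chi^2$. A signed measure $D$ on a countable set is identified with its mass function, with norms $\|D\|_1$ and $\|D\|_2$.

A bounded kernel $k$ has RKHS $\H_k$ and feature map $\phi(x)=k(\cdot,x)$. The embedding of a finite signed measure is $\mu(D)=\int\phi\dd D$, and $\MMD_k(\P,\Q)=\|\mu(\P-\Q)\|$. Let $\R^d=\times_{m=1}^M\R^{d_m}$ with $M\ge2$, and let $X\sim\P$ have marginals $\P_m$ on these $M$ components. Then
\[
C_X=\mu\big(\P-\otimes_{m=1}^M\P_m\big),\qquad \HSIC_k(\P)=\|C_X\|_{\H_k}.
\]

On $\R^d$ we consider the translation-invariant kernels
\begin{equation}\label{eq:kernel}
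k(x,y)=\int\prod_{j=1}^d\kappa\big(\gamma_j(x_j-y_j)\big)\dd\nu(\gamma),\qquad \nu=\otimes_{m=1}^M\nu_m .
\end{equation}
Here $\nu_m$ is any probability measure on $(0,\infty)^{d_m}$, so $k$ is a tensor product over the components. The function $\kappa:\R\to[0,1]$ is positive definite with $\kappa(0)=1$, and for some $a,b>0$ it satisfies $1-\kappa(v)\le b|v|^a$ and $\kappa(v)\le b|v|^{-a}$ for all $v\neq0$. This covers Gaussian and Laplace kernels with arbitrary bandwidths. It also covers scale mixtures of Gaussians on each component, such as Mat\'ern and inverse multiquadric kernels.

Fix a known $p\in(0,1]$ and let $q=1-p$. A \emph{mask} $\xi\in\{0,1\}^d$ has independent Bernoulli$(p)$ entries and is independent of everything else. The \emph{record} $\tilde x$ of a point $x$ has $\tilde x_j=x_j$ if $\xi_j=1$ and $\tilde x_j=*$ otherwise. For fixed $x$, the expectation $\E g(\tilde x)$ is over the mask. The law of $\tilde X$ for $X\sim\P$ is $\tilde\P$.

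A \emph{finite product kernel} is a kernel $k=\otimes_{j=1}^dk_j$ on $\A^d$, where $\A$ is a finite set and each kernel $k_j$ takes values in $[0,1]$ and equals $1$ on the diagonal. For such a kernel, a map $\Psi:(\A\cup\{*\})^d\to\H_k$ is \emph{unbiased} if $\E\Psi(\tilde x)=\phi(x)$ for every $x\in\A^d$.

\section{Results}\label{sec:res}

For a real-valued or $\H_k$-valued functional $F$, the minimax error is
\[
\risk(F)=\inf_{\hat F_n}\sup_{\P}\Big(\E\big\|\hat F_n-F(\P)\big\|^2\Big)^{1/2}.
\]
The supremum is over all Borel probability measures on $\R^d$. The infimum is over all, possibly randomized, estimators based on $n\ge2$ independent records from $\tilde\P$. In the theorems $k$ is as in \eqref{eq:kernel}, $c>0$ is an absolute constant, and $C_M$ depends on $M$ only.

The upper bounds for HSIC rest on the next lemma. The feature $\phi(x)$ can be estimated without bias from an incomplete record. The estimate may have an exponentially large norm, but its second-moment operator can be kept small. Define
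\[
\beta_p=\max\Big\{1,\frac{1+p^2}{4p^2}\Big\},\qquad\text{so that}\qquad\beta_p=1\iff p\ge1/\sqrt3 .
\]

\begin{lemma}[Unbiased features from incomplete records]\label{lem:features}
Let $k$ be a finite product kernel.
\begin{enumerate}[label=(\roman*)]
\item For every operator $B\succeq0$ on $\H_k$ there is an unbiased $\Psi$ such that, for all $x\in\A^d$,
\[
\E\big[\langle\Psi(\tilde x),B\Psi(\tilde x)\rangle+\|\Psi(\tilde x)\|^4\big]\le\beta_p^{d/2}\|B\|_\HS+p^{-3d}.
\]
\item If $p\ge1/2$, then for every $f\in\H_k$ there is a function $\tilde f$ such that, for all $x\in\A^d$, $\E\tilde f(\tilde x)=f(x)$ and $\E\tilde f(\tilde x)^2\le\|f\|_{\H_k}^2$.
\end{enumerate}
\end{lemma}

Our main result shows that $\beta_p$ is exactly the price of the missing entries.

\begin{theorem}[Minimax rate of HSIC estimation]\label{thm:hsic}
For all $n,d,p$,
\begin{equation}\label{eq:upper}
\risk(\HSIC_k)\le C_M\Big(\beta_p^{d/4}n^{-1/2}+(np^d)^{-3/4}\Big).
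\end{equation}
If $n\ge(4/p)^d$, then
\[
c\,\frac{\beta_p^{d/4}}{\sqrt n}\le\risk(\HSIC_k)\le C_M\frac{\beta_p^{d/4}}{\sqrt n}.
\]
\end{theorem}

For the operator, the effective sample size is the number of complete records.

\begin{theorem}[Minimax rate of cross-covariance operator estimation]\label{thm:op}
If $n\ge(4d^2/p)^d$, then
\[
c\,(np^d)^{-1/2}\le\risk(C_X)\le C_M(np^d)^{-1/2}.
\]
The upper bound holds for all $n$. Already for $n\ge(4/p)^d$ one has $\risk(C_X)\ge c\,n^{-1/2}\big(\frac{1+p}{2p}\big)^{d/2}$.
\end{theorem}

The next theorem allows $d$ to be much larger than $n$. Let $\alpha_p=\frac12\min\{1,p/(1-p)\}$.

\begin{theorem}[High dimensions]\label{thm:high}
There are $c',C',n_0>0$, depending only on $p$, $M$ and $\kappa$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $n$ and $d$, $\ \risk(\HSIC_k^2)\le C'\big(\log^7(nd)/n\big)^{\alpha_p}$.
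\item If $n\ge n_0$ and $d\ge\log^2n$, then $\risk(\HSIC_k^2)\ge c'\,n^{-\alpha_p}/\log^2n$.
\item If $p>1/\sqrt2$, then for all $n$ and $d$, $\ \risk(\HSIC_k)\le C'\log^{5/4}(nd)/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax exponents]\label{cor}
Fix $p$, $M$ and $\kappa$, and let $n\to\infty$ with $\log^2n\le d\le\exp(n^{o(1)})$. For some $\epsilon=\epsilon(p)>0$,
\begin{align*}
\risk(\HSIC_k^2)&=n^{-\alpha_p+o(1)}&&\text{for every }p,\\
\risk(\HSIC_k)&=n^{-1/2+o(1)}&&\text{for }p>1/\sqrt2,\\
\risk(\HSIC_k)&\ge n^{-1/2+\epsilon-o(1)}&&\text{for }p<1/\sqrt3,\\
\risk(C_X)&\ge n^{-1/2+\epsilon-o(1)}&&\text{for }p<1.
\end{align*}
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Comparison with \citet{kalinke24} and \citet{cribeiro26}.} These works treat $p=1$ and use two hypotheses. Two hypotheses cannot locate our threshold. Let $p\ge1/2$ and let $\mathrm{Hel}$ be the $L^2$ distance between square-root densities. Lemma~\ref{lem:features}(ii) and the Cauchy-Schwarz inequality give
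\[
\MMD_k(\P,\Q)\le2\,\mathrm{Hel}(\tilde\P,\tilde\Q)
\]
in every dimension. This passes to the kernels \eqref{eq:kernel} by the reductions of Section~\ref{sec:red} and data processing. Hence two distributions that $n$ records cannot tell apart have HSIC values within $C_Mn^{-1/2}$ of each other. Yet for $1/2\le p<1/\sqrt3$ the minimax error is larger by a factor exponential in $d$.

\item \textbf{Comparison with \citet{polyanskiy17}.} They obtain the exponent $\alpha_p$ for estimating the probability of a binary string. Our proofs of Theorem~\ref{thm:high}(i) and (ii) borrow the three-lines argument and the type of analytic perturbation from that line of work \citep[see also][]{moitra13,de17}. Squared HSIC is nonlinear, both arguments of the kernel are incomplete, and the distribution need not have atoms. The added ingredient is the uniform bound of Lemma~\ref{lem:uniform}. The threshold $1/\sqrt3$ has no counterpart in their problem.

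\item \textbf{Comparison with \citet{gogolashvili26}.} For the kernel Stein discrepancy with complete data, he shows that the square root of a U-statistic attains a minimax error governed by a Hilbert-Schmidt norm, whereas the plug-in estimator pays for a trace. Our last step takes the same square root. With missing entries, however, the feature map is not given. We have to find one with a small Hilbert-Schmidt norm without knowing $\P$.

\item \textbf{Other sources.} The map behind Lemma~\ref{lem:features} is a sequential form of augmented inverse probability weighting \citep{robins94}. It is learned by the approachability argument of \citet{blackwell56}. The lower bound of Theorem~\ref{thm:hsic} uses the random-sign method of \citet{ingster03}, and Lemma~\ref{lem:uniform} uses sparsification in the manner of Maurey \citep{pisier81}.

\item \textbf{What remains open.} In the regime of Corollary~\ref{cor} we do not determine the exponent of unsquared HSIC for $p\le1/\sqrt2$. In particular, we do not know whether the threshold $1/\sqrt3$ persists there. Our estimators are not designed to be computationally efficient.
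\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove Lemma~\ref{lem:features} first, then collect some reductions, and then prove the remaining statements in order.

\subsection{Proof of Lemma~\ref{lem:features}}

\paragraph{One coordinate.}
Let $\varphi$ be a random unit vector with finitely many values, any two of which have a nonnegative inner product. Let $\mu=\E\varphi$, and let $\Omega$ be the covariance operator of $\varphi$. For an independent Bernoulli$(p)$ variable $\xi$, put
\[
\psi=\mu+\frac\xi p(\varphi-\mu),\qquad\sigma=\E\psi\psi^*=\mu\mu^*+\Omega/p.
\]
We claim that
\begin{equation}\label{eq:one}
\|\sigma\|_\HS^2\le\beta_p,\qquad\E\|\psi\|^4\le p^{-3},\qquad\sigma\preceq I\ \text{ if }p\ge1/2.
\end{equation}
Write $m=\|\mu\|^2$, $v=\langle\mu,\Omega\mu\rangle\ge0$ and $w=\|\Omega\|_\HS^2$. For an independent copy $\varphi'$ we have $\langle\varphi,\varphi'\rangle\in[0,1]$, so
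\begin{equation}\label{eq:mvw}
m^2+2v+w=\E\langle\varphi,\varphi'\rangle^2\le\E\langle\varphi,\varphi'\rangle=m.
\end{equation}
Also $w\le(\operatorname{tr}\Omega)^2=(1-m)^2$. With $u=1/p\ge1$, it follows that
\begin{align*}
\|\sigma\|_\HS^2&=m^2+u(2v+w)+(u^2-u)w\\
&\le m^2+um(1-m)+(u^2-u)(1-m)\min\{m,1-m\}=:g(m).
\end{align*}
On $[0,1/2]$, $g(m)=m^2+u^2m(1-m)$ is increasing. On $[1/2,1]$, $g$ is a quadratic with leading coefficient $(u-1)^2$, hence convex. Therefore
\[
g(m)\le\max\{g(1/2),g(1)\}=\max\{(1+u^2)/4,\,1\}=\beta_p.
\]

For the fourth moment, note that $\psi=\mu$ if $\xi=0$ and $\psi=(\varphi-q\mu)/p$ if $\xi=1$. By \eqref{eq:mvw}, $\E\langle\mu,\varphi\rangle^2=m^2+v\le(m+m^2)/2$. Thus
\begin{align*}
p^3\,\E\|\psi\|^4&=p^3qm^2+\E\big(1-2q\langle\mu,\varphi\rangle+q^2m\big)^2\\
&\le p^3qm^2+(1+q^2m)^2-4qm(1+q^2m)+2q^2(m+m^2)\\
&=1-4pqm+(pq-q^3)m^2\le1.
\end{align*}

For the last claim, fix a unit vector $f$ and write $\langle f,\varphi\rangle=\cos\theta$ with $\theta\in[0,\pi]$. By the triangle inequality for angles, any two values $\theta,\theta'$ differ by at most $\pi/2$. Hence
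\[
|\cos\theta-\cos\theta'|=\tan\tfrac{|\theta-\theta'|}2\,(\sin\theta+\sin\theta')\le\sin\theta+\sin\theta'.
\]
The intervals $[\cos\theta-\sin\theta,\cos\theta+\sin\theta]$ therefore intersect pairwise, and so they have a common point $t$. For $p\ge1/2$,
\[
\langle f,\sigma f\rangle\le\E\cos^2\theta+\Var(\cos\theta)\le\E\cos^2\theta+\E(\cos\theta-t)^2\le\E[\cos^2\theta+\sin^2\theta]=1.
\]
This proves \eqref{eq:one}.

\paragraph{All coordinates, known distribution.}
Let $Y$ have an arbitrary distribution $R$ on $\A^d$, and let $\phi_j$ be the feature map of $k_j$. Define
\[
\mu_j=\E\big[\phi_j(Y_j)\mid\tilde Y_{<j}=\tilde x_{<j}\big],\qquad
\psi_j=\mu_j+\frac{\xi_j}p\big(\phi_j(x_j)-\mu_j\big),\qquad
\Psi_j=\psi_1\otimes\dots\otimes\psi_j,
\]
with $\mu_j=0$ if the conditioning event is null. These are functions of the record $\tilde x$. Integrating out $\xi_d,\dots,\xi_1$ in this order shows that $\Psi_d$ is unbiased. Also $\|\Psi_d\|\le(2/p)^d$.

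Evaluate these maps at $\tilde Y$. Let $\Sigma_j=\E\Psi_j\Psi_j^*$, with $\Sigma_0=1$, and let $\sigma_j=\E[\psi_j\psi_j^*\mid\tilde Y_{<j}]$. Then $\Sigma_j=\E[(\Psi_{j-1}\Psi_{j-1}^*)\otimes\sigma_j]$, and \eqref{eq:one} applies conditionally on $\tilde Y_{<j}$. With primes denoting an independent copy,
\[
\|\Sigma_j\|_\HS^2=\E\big[\langle\Psi_{j-1},\Psi_{j-1}'\rangle^2\langle\sigma_j,\sigma_j'\rangle_\HS\big]\le\beta_p\|\Sigma_{j-1}\|_\HS^2.
\]
Likewise $\E\|\Psi_j\|^4\le p^{-3}\E\|\Psi_{j-1}\|^4$, and $\Sigma_j\preceq\Sigma_{j-1}\otimes I$ if $p\ge1/2$. By induction,
\begin{equation}\label{eq:known}
\|\Sigma_d\|_\HS\le\beta_p^{d/2},\qquad\E\|\Psi_d\|^4\le p^{-3d},\qquad\Sigma_d\preceq I\ \text{ if }p\ge1/2.
\end{equation}

\paragraph{Removing the distribution.}
The unbiased maps bounded by $(2/p)^d$ form a compact convex set. For a convex function $\Lambda:\H_k\to\R$, Theorem~\ref{ext:minimax} gives
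\[
\min_\Psi\max_x\E\Lambda(\Psi(\tilde x))=\max_R\min_\Psi\E_{Y\sim R}\Lambda(\Psi(\tilde Y)).
\]
We bound the right side by \eqref{eq:known}. For (i), take $\Lambda(v)=\langle v,Bv\rangle+\|v\|^4$ and use $\langle B,\Sigma_d\rangle_\HS\le\beta_p^{d/2}\|B\|_\HS$. For (ii), take $\Lambda(v)=\langle f,v\rangle^2$ and set $\tilde f=\langle f,\Psi\rangle$. \qed

\subsection{Reductions}\label{sec:red}

\paragraph{Signed records.}
Let $N=\lfloor n/(3M)\rfloor$. Since $\HSIC_k\le2$, we may assume $N\ge2$ in all upper bounds. Form $3N$ disjoint groups of $M$ records, and draw a fair sign $s$ for each group. If $s=1$, keep the first record. If $s=-1$, form a new record whose $m$-th component is taken from the $m$-th record. This gives three independent \emph{batches}, each of $N$ independent copies of a pair $(s,\tilde Y)$ whose mask is independent of $(s,Y)$. Let
\[
R=\text{law of }Y,\qquad\Delta=\E[s\delta_Y]=\tfrac12\big(\P-\otimes_m\P_m\big),\qquad h=\|\mu(\Delta)\|\le1.
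\]
Then $|\Delta|\le R$ and $\HSIC_k(\P)=2h$. It suffices to estimate $h$ or $h^2$ for an arbitrary law of $(s,Y)$.

\paragraph{A single scale.}
We have $h^2=\int h_\gamma^2\dd\nu(\gamma)$, where $h_\gamma$ corresponds to the integrand of \eqref{eq:kernel}. An estimator for $\gamma=(1,\dots,1)$, applied to rescaled data, gives an estimator $\hat h_\gamma$ for every $\gamma$. By the triangle inequality in $L^2(\nu)$, the estimator $(\int\hat h_\gamma^2\dd\nu)^{1/2}$ has mean squared error at most $\int\E(\hat h_\gamma-h_\gamma)^2\dd\nu$. For $h^2$ we average the estimators of $h_\gamma^2$ and use Jensen's inequality. So we may assume $k(x,y)=\prod_j\kappa(x_j-y_j)$.

\paragraph{A finite alphabet.}
Fix an integer $T\ge1$. Cut $\R$ into cells of length $T$ with a uniformly random offset, and give the cells independent uniform colors in $[T]$. Replace a real number by the pair $(i,r)$, where $i$ is the color of its cell and $r\in[0,T)$ is its position in the cell, rounded down to a multiple of $1/T$. On this alphabet of size $A=T^3$, use the kernel $k_j((i,r),(i',r'))=\mathbf 1\{i=i'\}\kappa(r-r')$.

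Consider two numbers at distance $v$. Positive definiteness gives $|\kappa(v+t)-\kappa(v)|^2\le2(1-\kappa(t))$. So if the numbers lie in the same cell, the kernel value changes by at most $(2bT^{-a})^{1/2}$. If $v\le\sqrt T$, they lie in different cells with probability at most $T^{-1/2}$. If $v>\sqrt T$, then $\kappa(v)\le bT^{-a/2}$, and different cells share a color with probability $1/T$. The expected absolute change of $k(x,y)$, and hence of $h^2$, is therefore at most $C_\kappa dT^{-\min\{a,1\}/2}$.

Choose $T$ polynomial in $nd$ so that this is at most $1/n$. Then both $h$ and $h^2$ change by at most $1/n$ in mean square, which all our upper bounds absorb. The replacement commutes with masking. We may thus assume that $k$ is a finite product kernel and that
\[
\ell:=\log(NdA)\le C_\kappa\log(nd).
\]

\paragraph{Lower bounds on a grid.}
Given finitely many distributions on $\mathbb Z^d$, dilate them by a factor $T\to\infty$. The statistical experiment does not change, and $k(Tx,Ty)\to\mathbf 1\{x=y\}$. By dominated convergence,
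\begin{equation}\label{eq:grid}
\HSIC_k^2\longrightarrow\big\|\P-\otimes_m\P_m\big\|_2^2 .
\end{equation}
In the lower bounds we may therefore compute HSIC by this limit. For the operator we use a finite grid, whose Gram matrix is $\succeq I/2$ for large $T$. Projecting an estimator of $C_X$ on the span of the grid's features gives an estimator of $\P-\otimes_m\P_m$ whose squared $\|\cdot\|_2$ error is at most twice as large.

\subsection{Proof of Theorem~\ref{thm:hsic}}\label{sec:pfhsic}

\paragraph{Upper bound: learning the features.}
Go through the first batch in order, starting from $B_0=0$. At step $i$, let $\Psi^{(i)}$ be the map of Lemma~\ref{lem:features}(i) for $B=B_{i-1}$, and set
\[
v_i=\Psi^{(i)}(\tilde Y_i),\qquad B_i=B_{i-1}+v_iv_i^*,\qquad y_i^2=\E\Big[\|B_i\|_\HS^2+\sum_{l\le i}\|v_l\|^4\Big].
\]
Since $\|B_i\|_\HS^2=\|B_{i-1}\|_\HS^2+2\langle v_i,B_{i-1}v_i\rangle+\|v_i\|^4$, the lemma gives
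\[
y_i^2\le y_{i-1}^2+2\beta_p^{d/2}y_{i-1}+2p^{-3d}\le\big(y_{i-1}+\beta_p^{d/2}\big)^2+2p^{-3d}.
\]
By induction, $y_N\le N\beta_p^{d/2}+(2Np^{-3d})^{1/2}$.

For a fixed map $\Psi$, let $\Sigma(\Psi)=\E\Psi(\tilde Y)\Psi(\tilde Y)^*$. The operators $v_iv_i^*-\Sigma(\Psi^{(i)})$ are martingale differences, so their sum has mean squared Hilbert-Schmidt norm at most $\sum_i\E\|v_i\|^4$. It follows that $\E\|\sum_i\Sigma(\Psi^{(i)})\|_\HS^2\le2y_N^2$.

The average $\bar\Psi=N^{-1}\sum_i\Psi^{(i)}$ is unbiased. By convexity, $0\preceq\Sigma(\bar\Psi)\preceq N^{-1}\sum_i\Sigma(\Psi^{(i)})$. The Hilbert-Schmidt norm is monotone on positive operators, so
\[
W:=\big(\E\|\Sigma(\bar\Psi)\|_\HS^2\big)^{1/2}\le\sqrt2\,\beta_p^{d/2}+2\big(Np^{3d}\big)^{-1/2}.
\]

\paragraph{Upper bound: estimating the norm.}
On the second batch, compute
\[
U=\frac1{N(N-1)}\sum_{i\ne l}s_is_l\big\langle\bar\Psi(\tilde Y_i),\bar\Psi(\tilde Y_l)\big\rangle.
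\]
Given the first batch, $U$ has mean $h^2$. By Theorem~\ref{ext:hoeffding}, its conditional variance is at most
\[
\frac4N\big\langle\mu(\Delta),\Sigma(\bar\Psi)\mu(\Delta)\big\rangle+\frac4{N^2}\|\Sigma(\bar\Psi)\|_\HS^2.
\]
Hence $\E(U-h^2)^2\le4h^2W/N+4W^2/N^2$, and Lemma~\ref{lem:sqrt} gives $\E(\sqrt{U_+}-h)^2\le8W/N$. This proves \eqref{eq:upper}. The second term of \eqref{eq:upper} is at most the first when $n\ge(p^3\beta_p)^{-d}$. As $\beta_p\ge1/(4p^2)$, this holds for $n\ge(4/p)^d$.

\paragraph{Lower bound: a family of distributions.}
We describe the family in the generality needed for Theorem~\ref{thm:op} as well. Choose $d'$ coordinates, $2\le d'\le d$, numbered so that coordinates $1$ and $2$ lie in different components. Set all other coordinates to zero. Let $A=2^t$ with $t\ge1$, and identify $[A]$ with the group $\mathbb Z_2^t$.

The characters $\omega:[A]^{d'}\to\{\pm1\}$ are orthonormal under the uniform distribution $\P_0$. Let $|\omega|$ be the number of coordinates on which $\omega$ depends. Let $\mathcal W$ be the set of characters that depend on both coordinates $1$ and $2$. For $\sum_\omega|\theta_\omega|\le1$ define
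\[
\P_\theta=\Big(1+\sum_{\omega\in\mathcal W}\theta_\omega\omega\Big)\P_0.
\]
Each component misses coordinate $1$ or coordinate $2$, so the product of the marginals of $\P_\theta$ is $\P_0$. Moreover $\|\P_\theta-\P_0\|_2^2=A^{-d'}\sum_\omega\theta_\omega^2$.

The density of $\tilde\P_\theta$ with respect to $\tilde\P_0$ is $1+\sum_\omega\theta_\omega\tilde\omega$. Here $\tilde\omega$ equals $\omega$ if all coordinates on which $\omega$ depends are observed, and $0$ otherwise. Under $\tilde\P_0$ these functions are centered and orthogonal, with
\begin{equation}\label{eq:orth}
\E\tilde\omega^2=p^{|\omega|}.
\end{equation}

\paragraph{Lower bound: random signs.}
Take $A=2$ and $n\ge(4/p)^{d'}$. The sum $Z=\sum_{\omega\in\mathcal W}p^{-2|\omega|}=p^{-4}(1+p^{-2})^{d'-2}$ satisfies
\[
\tfrac14(1+p^{-2})^{d'}\le Z\le(2/p^2)^{d'}.
\]
With independent fair signs $\varepsilon_\omega$, set $\theta_\omega=\varepsilon_\omega p^{-|\omega|}(n\sqrt Z)^{-1/2}$. By Cauchy-Schwarz, $(\sum_\omega|\theta_\omega|)^2\le2^{d'}\sqrt Z/n\le1$, so $\P_\theta$ is a distribution. In the limit \eqref{eq:grid}, $\HSIC_k(\P_0)=0$, whereas for all signs
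\[
\HSIC_k^2(\P_\theta)=\frac{\sqrt Z}{2^{d'}n}\ge\frac1{2n}\Big(\frac{1+p^2}{4p^2}\Big)^{d'/2}.
\]
Let $\theta'$ be an independent copy of $\theta$. By \eqref{eq:orth},
\[
1+\chi^2\big(\E_\theta\tilde\P_\theta^n\,\big\|\,\tilde\P_0^n\big)
=\E\Big(1+\sum_\omega\theta_\omega\theta_\omega'p^{|\omega|}\Big)^n
\le\prod_\omega\cosh\Big(\frac{p^{-|\omega|}}{\sqrt Z}\Big)\le e^{1/2}.
\]
The first inequality uses $0\le1+x\le e^x$; the base is nonnegative because it is the inner product of two densities. The total variation distance is thus below $1/2$, and Theorem~\ref{ext:lower}(a) gives
\begin{equation}\label{eq:lowH}
\risk(\HSIC_k)\ge\frac c{\sqrt n}\Big(\frac{1+p^2}{4p^2}\Big)^{d'/4}\qquad\text{if }2\le d'\le d,\ n\ge(4/p)^{d'}.
\end{equation}
Take $d'=d$ if $p<1/\sqrt3$, and $d'=2$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:op}}

Use one batch of signed records on $\R^d$. The average of $2sp^{-d}\phi(Y)\mathbf 1\{\tilde Y\text{ is complete}\}$ is unbiased for $C_X$ and has mean squared error at most $4/(Np^d)$.

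For the lower bound, use the family of Section~\ref{sec:pfhsic} with $n\ge(A^2/p)^{d'}$ and $\theta_\omega=\frac18\varepsilon_\omega(np^{|\omega|})^{-1/2}$. Then $\sum_\omega|\theta_\omega|\le1/8$, so all densities are at least $7/8$. If $\theta$ and $\theta'$ differ only in the sign at $\omega$, then by \eqref{eq:orth}
\[
\chi^2(\tilde\P_\theta\|\tilde\P_{\theta'})\le\tfrac87\cdot4\theta_\omega^2p^{|\omega|}=\frac1{14n}.
\]
The coordinates of $\P_\theta-\P_0$ in the orthonormal system $A^{-d'/2}\omega$ are $A^{-d'/2}\theta_\omega$. Also
\[
\sum_{\omega\in\mathcal W}p^{-|\omega|}=\Big(\frac{A-1}p\Big)^2\Big(1+\frac{A-1}p\Big)^{d'-2}\ge\frac14\Big(1+\frac{A-1}p\Big)^{d'}.
\]
Theorem~\ref{ext:lower}(b) now gives
\begin{equation}\label{eq:lowC}
\risk(C_X)\ge\frac c{\sqrt n}\Big(\frac1A+\frac{A-1}{Ap}\Big)^{d'/2}\qquad\text{if }2\le d'\le d,\ n\ge(A^2/p)^{d'}.
\end{equation}
Set $d'=d$. The choice $A=2$ gives the last claim of the theorem. For the first claim, let $A$ be the power of two in $[d,2d)$ and use $(1-1/A)^d\ge1/4$. \qed

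\subsection{Proof of Theorem~\ref{thm:high}}

In this subsection, constants may depend on $p$, $M$ and $\kappa$. For a finite product kernel, let $t_j=1-k_j$. For $z\in\mathbb C$ and a signed measure $D$ on $\A^d$, define
\begin{equation}\label{eq:G}
G_z(x,D)=\sum_{y\in\A^d}D(y)\prod_{j=1}^d\big(1-z\,t_j(x_j,y_j)\big).
\end{equation}
Note that $G_1(\cdot,D)=\mu(D)$. Whenever $2\re z>|z|^2/p$, Lemma~\ref{lem:uniform} provides an estimator $\hat G_z$ of $G_z(\cdot,\Delta)$, based on the first two batches, that is accurate uniformly in $x$.

\paragraph{Part (i).}
The idea is to fit a signed measure to these estimates and to continue analytically to $z=1$. Let $\varsigma=\max\{1,1/(2p)\}+1/\ell$, and consider the strip $1/2\le\re\zeta\le\varsigma$. Let $\vartheta=1/(2\varsigma-1)$, and let $\upsilon$ be the probability measure on the line $\re\zeta=\varsigma$ from Theorem~\ref{ext:strip}. Define
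\[
\fit(D)=\int|\zeta|^{-2}\max_x\big|\hat G_{1/\zeta}(x)-G_{1/\zeta}(x,D)\big|\dd\upsilon(\zeta),
\]
and let $\hat D$ minimize $\fit(D)$ over $\|D\|_1\le1$. On that line, $z=1/\zeta$ satisfies
\[
2\re z-|z|^2/p=(2\varsigma-1/p)/|\zeta|^2\ge2/(\ell|\zeta|^2).
\]
Lemma~\ref{lem:uniform} and Jensen's inequality therefore give $\E\fit(\Delta)^2\le C\ell^7/N$.

Fix $x$ and put $F(\zeta)=\zeta^{-2}G_{1/\zeta}(x,\Delta-\hat D)$. If $\re\zeta\ge1/2$, then $|1-t/\zeta|\le1$ for all $t\in[0,1]$. So $F$ is analytic with $|F|\le8$ on the strip. Moreover $\int|F|\dd\upsilon\le\fit(\Delta)+\fit(\hat D)\le2\fit(\Delta)$. By Theorem~\ref{ext:strip},
\[
|\mu(\Delta-\hat D)(x)|=|F(1)|\le8\,(2\fit(\Delta))^\vartheta\qquad\text{for every }x.
\]
Consequently,
\[
\big|h^2-\|\mu(\hat D)\|^2\big|=\Big|\sum_x(\Delta+\hat D)(x)\,\mu(\Delta-\hat D)(x)\Big|\le16\,(2\fit(\Delta))^\vartheta .
\]
As $\vartheta\le1$, the estimator $\|\mu(\hat D)\|^2$ has mean squared error at most $C(\ell^7/N)^\vartheta$. Finally, $1/\vartheta=1/(2\alpha_p)+2/\ell$, so $2\alpha_p-2/\ell\le\vartheta\le2\alpha_p$. Since $N^{2/\ell}\le e^2$, part (i) follows.

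\paragraph{Part (ii).}
Let the first component be the largest, so that $d_1\ge d/M$. For a distribution $\pi$ on $\{0,1,\dots\}$, throw $I\sim\pi$ balls independently and uniformly into $d_1$ bins. Let $Q_\pi$ be the law of the vector of counts, so that $Q_\pi(\mathbf 0)=\pi_0$. Take $\pi_i=1/((i+1)(i+2))$. We will construct a second distribution $\pi'$ with
\begin{equation}\label{eq:pair}
\chi^2(\tilde Q_{\pi'}\|\tilde Q_\pi)\le\frac1{4n},\qquad\delta:=\pi_0'-\pi_0\ge\frac{c'n^{-\alpha_p}}{\log^2n}.
\end{equation}

We first show that this suffices. Let one coordinate of the second component be a fair bit. If the bit is $1$, draw the first component from $Q\in\{Q_\pi,Q_{\pi'}\}$. If it is $0$, set the first component to a fixed vector $v\in\{\mathbf 0,-\mathbf 1\}$. All other coordinates are zero. In the limit \eqref{eq:grid},
\[
\HSIC_k^2=\tfrac18\big(\|Q\|_2^2+1-2Q(v)\big).
\]
The changes of this quantity from $\pi$ to $\pi'$, for the two choices of $v$, differ by $\delta/4$. So for one choice the change is at least $\delta/8$ in absolute value. Revealing the bit can only increase the $\chi^2$ divergence between the two laws of a record, which is thus at most $1/(4n)$. Theorem~\ref{ext:lower}(a) then gives the claim.

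For $p\ge1/2$, obtain $\pi'$ by moving mass $\delta=1/(6\sqrt n)$ from $1$ to $0$. Then $\chi^2(\pi'\|\pi)=8\delta^2$, and \eqref{eq:pair} follows by data processing.

Now let $p<1/2$. For $\lambda\ge1$ and $|w|<1$, let
\[
f_\lambda(w)=(1-w)^4\exp\Big(-\lambda\frac{1+w}{1-w}\Big)=\sum_{i\ge0}b_i(\lambda)w^i.
\]
The exponential has modulus at most $1$. Differentiation gives $|f_\lambda|\le16$, $|f_\lambda'|\le32+8\lambda$ and $|f_\lambda''|\le48+24\lambda+4\lambda^2$. Hence $|(w^2f_\lambda)''|\le268\lambda^2$, and Cauchy's estimate yields
\begin{equation}\label{eq:coef}
|b_i(\lambda)|\le268\lambda^2\pi_i.
\end{equation}
Also $\sum_ib_i(\lambda)=\lim_{w\uparrow1}f_\lambda(w)=0$. So $\pi_i'=\pi_i+b_i(\lambda)/(600\lambda^2)$ is a distribution, and $\delta=e^{-\lambda}/(600\lambda^2)$.

Condition on a mask that shows a fraction $u>0$ of the bins. The number of visible balls is Binomial$(I,u)$. Given this number, the positions of the visible balls do not depend on the law of $I$. Binomial thinning substitutes $1-u+uw$ for $w$ in a generating function, and
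\[
f_\lambda(1-u+uw)=u^4e^{-\lambda(1/u-1)}f_{\lambda/u}(w).
\]
By \eqref{eq:coef}, the thinned versions of $\pi'$ and $\pi$ thus differ at $i$ by at most $\frac12u^2e^{-\lambda(1/u-1)}\pi_i$.

On the other hand, $\pi_i=\int_0^1(1-r)r^i\dd r$ is a mixture of geometric laws. Thinning replaces the parameter $r$ by $ur/(1-r+ur)$, an increasing bijection of $[0,1]$ with derivative at most $1/u$. So the thinned version of $\pi$ is at least $u\pi_i$ at $i$. The likelihood ratio therefore differs from $1$ by at most $\frac12e^{-\lambda(1/u-1)}$. For $u=0$ it equals $1$.

Finally, $u$ is an average of $d_1$ Bernoulli$(p)$ variables, and $1/u\ge1/p-(u-p)/p^2$. Hoeffding's lemma gives
\[
\chi^2(\tilde Q_{\pi'}\|\tilde Q_\pi)\le\frac14\exp\Big(-\frac{2\lambda q}p+\frac{\lambda^2}{2p^4d_1}\Big).
\]
Choose $\lambda=\frac p{2q}\log n+Mp^{-4}$. For large $n$ we have $\lambda^2\le\log^2n\le Md_1$, and \eqref{eq:pair} follows.

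\paragraph{Part (iii).}
For two records with masks $\xi$ and $\xi'$, let
\[
\Gamma(\tilde x,\tilde y)=\prod_{j=1}^d\Big(1-\frac{\xi_j\xi_j'}{p^2}\,t_j(x_j,y_j)\Big).
\]
This is unbiased for $k(x,y)$, and $|\Gamma|\le1$ because $p^2>1/2$. The U-statistic built from $\Gamma$ is not yet accurate enough, since its linear part need not be small when $h$ is small. We remove most of that part with a control variate.

For $S\subseteq[d]$, let $G^S$ be \eqref{eq:G} with $z=1/p$ and with $t_j$ replaced by $0$ for $j\notin S$. For a record $\tilde x$ whose observed set is $S$, put $g_D(\tilde x)=G^S(x,D)$. Then
\[
\E\big[s\,\Gamma(\tilde x,\tilde Y)\mid\tilde x\big]=g_\Delta(\tilde x),\qquad\E g_D(\tilde x)=\mu(D)(x).
\]
Since $2/p-1/p^3>0$, Lemma~\ref{lem:uniform} gives an estimator $\hat G^S$ for each $S$. With $S$ distributed as the observed set of a mask, redefine
\[
\fit(D)^2=\E_S\max_x\big|\hat G^S(x)-G^S(x,D)\big|^2,\qquad\text{so that}\qquad\E\fit(\Delta)^2\le C\ell^5/N.
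\]
Let $\hat D$ minimize $\|\mu(D)\|+\fit(D)$ over $\|D\|_1\le1$. Let $\tilde f$ be the function of Lemma~\ref{lem:features}(ii) for $f=\mu(\hat D)$. On the third batch, compute
\[
U=\frac1{N(N-1)}\sum_{i\ne l}s_is_l\,\Gamma(\tilde Y_i,\tilde Y_l)+\frac2N\sum_is_i\,(\tilde f-g_{\hat D})(\tilde Y_i).
\]

Condition on the first two batches. The second sum has mean zero, so $U$ has mean $h^2$. By Theorem~\ref{ext:hoeffding}, $U-h^2$ is the sum of two uncorrelated terms. One has variance at most $4/N^2$. The other is the centered version of $\frac2N\sum_is_i(g_\Delta-g_{\hat D}+\tilde f)(\tilde Y_i)$. By the choice of $\hat D$,
\[
\|g_\Delta-g_{\hat D}+\tilde f\|_{L^2(\tilde R)}\le\fit(\Delta)+\fit(\hat D)+\|\mu(\hat D)\|\le h+2\fit(\Delta).
\]
Therefore $\E(U-h^2)^2\le8h^2/N+C\ell^5/N^2$. Lemma~\ref{lem:sqrt} gives $\E(\sqrt{U_+}-h)^2\le C\ell^{5/2}/N$. \qed

\subsection{Proof of Corollary~\ref{cor}}

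The first line is Theorem~\ref{thm:high}(i) and (ii). The second follows from Theorem~\ref{thm:high}(iii) and from \eqref{eq:lowH} with $d'=2$. For the last two lines take $d'=\lfloor\log n/\log(4/p)\rfloor$, which lies in $[2,d]$ for large $n$. Then \eqref{eq:lowH} gives the third line, as $(1+p^2)/(4p^2)>1$ for $p<1/\sqrt3$. Likewise \eqref{eq:lowC} with $A=2$ gives the fourth, as $(1+p)/(2p)>1$ for $p<1$. \qed

\appendix

\section{Auxiliary Results}\label{app:aux}

The first lemma passes from $h^2$ to $h$. The second is the uniform estimate behind Theorem~\ref{thm:high}.

\begin{lemmaA}[Square roots]\label{lem:sqrt}
If $h\ge0$, $V>0$ and $\E(U-h^2)^2\le Vh^2+V^2$, then $\E(\sqrt{U_+}-h)^2\le2V$.
\end{lemmaA}

\begin{proof}
If $h^2\ge V$, use $(\sqrt{U_+}-h)^2\le(U-h^2)^2/h^2$. Otherwise use $(\sqrt{U_+}-h)^2\le|U-h^2|$ and Cauchy-Schwarz.
\end{proof}

\begin{lemmaA}[Uniform estimation]\label{lem:uniform}
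Let $k$ be a finite product kernel with $|\A|=A$, let $N,d\ge2$, and let $\ell=\log(NdA)$. Suppose that $z\in\mathbb C$ satisfies $\eta:=2\re z-|z|^2/p>0$. From two batches of signed records one can construct an estimator $\hat G_z$, Borel in $z$, such that
\[
\E\max_{x\in\A^d}\big|\hat G_z(x)-G_z(x,\Delta)\big|^2\le\frac{C\ell^5}{p^2\eta^2N},
\]
where $C$ is an absolute constant.
\end{lemmaA}

\begin{proof}
A union bound over all $x$ would cost a factor $d$. Instead, we find a short list of points near which $G_z(\cdot,\Delta)$ can be large. Near such a point, we write $G_z(x,\Delta)$ as an average of quantities that depend on few coordinates of $x$.

Note that $|z|\le2p$ and $\eta\le1$. Let $\rho(x,y)=\sum_jt_j(x_j,y_j)$. Since $2t_j$ is a squared distance between features, $\sqrt{t_j}$ and $\sqrt\rho$ satisfy the triangle inequality. Set
\[
L=\ell/\eta,\qquad r=\lceil3\ell/p\rceil,\qquad K=72rL,\qquad\mathcal B(x)=\{y:\rho(x,y)\le L\}.
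\]
Call $x$ \emph{heavy} if $R(\mathcal B(x))\ge8r/N$. For $t\in[0,1]$ we have $|1-zt|^2\le1-\eta t$, so the product in \eqref{eq:G} has modulus at most $e^{-\eta\rho(x,y)/2}$. Hence $|G_z(x,\Delta)|\le1$ for all $x$, and
\begin{equation}\label{eq:light}
|G_z(x,\Delta)|\le\sqrt{8r/N}+N^{-1/2}\qquad\text{if $x$ is not heavy.}
\end{equation}

\emph{Step 1: anchors.}
Consider every set of $r$ records of the first batch whose masks together cover $[d]$. Form a point $o\in\A^d$ by taking each coordinate from the first of these records that shows it. We call these points \emph{anchors}. There are at most $N^r$ of them.

Fix a maximal family of disjoint balls $\mathcal B(x_0)$ with heavy centers. It has at most $N$ members. By Chernoff's bound, a given ball contains fewer than $r$ of the points $Y_i$ of the batch with probability at most $e^{-r}$. The masks of the first $r$ such points fail to cover $[d]$ with probability at most $de^{-pr}$. So, except with probability $N(e^{-r}+de^{-pr})\le2/N$, every center $x_0$ has an anchor with $\rho(x_0,o)\le rL$. The ball of any heavy $x$ meets a ball of the family. On this event, every heavy $x$ therefore has an anchor with
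\begin{equation}\label{eq:anchor}
\rho(x,o)\le(2+\sqrt r)^2L\le K/8.
\end{equation}

\emph{Step 2: sparsification.}
Condition on the first batch. Let $x$ be a point and $o$ an anchor with $\rho(x,o)\le K/8$. Put $a_j=t_j(x_j,o_j)$ and $w_j=\min\{1,Ka_j\}$. Let the random set $J$ contain each $j$ independently with probability $w_j$, so that $\E|J|\le K^2/8$. Define
\[
\tau_j(y_j)=t_j(o_j,y_j)+\frac{\mathbf 1\{j\in J\}}{w_j}\big(t_j(x_j,y_j)-t_j(o_j,y_j)\big),\qquad
g_\theta(\tilde y)=\prod_{j=1}^d\Big(1-\frac{\xi_jz}p\,\tau_j(y_j)\Big).
\]
If $w_j=0$, then $t_j(x_j,\cdot)=t_j(o_j,\cdot)$ and we omit the second term. The function $g_\theta$ depends only on the triple $\theta=(o,J,x_J)$.

Fix $y$ and write $t=t_j(x_j,y_j)$. Then $\E_J\tau_j=t$. By independence across coordinates,
\[
\E_J\,\E[s\,g_\theta(\tilde Y)]=G_z(x,\Delta).
\]
The triangle inequality gives $(t-t_j(o_j,y_j))^2\le a_j(2\sqrt t+\sqrt{a_j})^2\le a_j(8t+2a_j)$. Hence $\Var_J\tau_j\le(8t+2a_j)/K$, the variance being zero if $w_j\in\{0,1\}$. Using $|z|^2/p\le4$ and $K\ge32/\eta$, we get
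\[
\E_{J,\xi}\Big|1-\frac{\xi_jz}p\tau_j\Big|^2=1-2t\re z+\frac{|z|^2}p\big(t^2+\Var_J\tau_j\big)
\le1-\eta t+\frac{32t+8a_j}K\le1+\frac{8a_j}K.
\]
So $\sigma_\theta^2:=\E|g_\theta(\tilde Y)|^2$ satisfies $\E_J\sigma_\theta^2\le\exp(8\rho(x,o)/K)\le e$.

\emph{Step 3: estimation.}
For every possible $\theta$, estimate $\E[s\,g_\theta(\tilde Y)]$ from the second batch by Theorem~\ref{ext:mom}, with failure probability $e^{-(r+|J|+1)\ell}$. Call the result $\hat g_\theta$. There are at most $N^r(dA)^i$ triples with $|J|=i$, so the failure probabilities sum to at most $2/N$.

If $x$ has an anchor with $\rho(x,o)\le K/8$, take the first one and let $\hat G_z(x)$ be the projection of $\E_J\hat g_\theta$ on the unit disc. Otherwise let $\hat G_z(x)=0$. When no estimate fails, Cauchy-Schwarz bounds the error at every $x$ of the first kind by
\[
C\,\E_J\Big[\sigma_\theta\sqrt{(r+|J|+2)\ell/N}\Big]\le C\sqrt{e\,(r+K^2/8+2)\ell/N}.
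\]
On the event of Step 1, \eqref{eq:anchor} shows that no $x$ of the second kind is heavy, so \eqref{eq:light} bounds its error. The two exceptional events have total probability at most $4/N$, and the error never exceeds $2$. Since $r\le K\le288\ell^2/(p\eta)$, the lemma follows.
\end{proof}

\section{External Theorems}\label{app:ext}

The following standard results are stated in the form in which we use them.

\begin{theoremA}[Minimax theorem; \citealp{sion58}]\label{ext:minimax}
Let $\mathcal U$ and $\mathcal V$ be nonempty compact convex subsets of Euclidean spaces. If $g:\mathcal U\times\mathcal V\to\R$ is continuous, convex in the first argument and concave in the second, then $\min_{\mathcal U}\max_{\mathcal V}g=\max_{\mathcal V}\min_{\mathcal U}g$.
\end{theoremA}

\begin{theoremA}[\citealp{hoeffding48}]\label{ext:hoeffding}
Let $Z_1,\dots,Z_N$ be i.i.d.\ with $N\ge2$. Let $u$ be symmetric and square integrable, with $u_0=\E u(Z_1,Z_2)$ and $u_1(z)=\E u(z,Z_2)$. Then
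\[
\frac1{N(N-1)}\sum_{i\ne l}u(Z_i,Z_l)=u_0+\frac2N\sum_i\big(u_1(Z_i)-u_0\big)+U_2.
\]
Here $U_2$ is centered and uncorrelated with every square integrable function of a single $Z_i$, and $\E U_2^2\le4\,\E u(Z_1,Z_2)^2/N^2$.
\end{theoremA}

\begin{theoremA}[Le Cam and Assouad; Chapter~2 of \citealp{tsybakov09}]\label{ext:lower}~
\begin{enumerate}[label=(\alph*)]
\item Suppose that a real parameter differs by at least $2s$ between one hypothesis and each member of a finite family of hypotheses. Suppose also that the law of the data under the former is within total variation $1/2$ of a mixture over the family. Then every estimator has worst-case root mean squared error at least $s/2$.
\item Suppose that hypotheses are indexed by signs $(\varepsilon_i)$ and that the parameter is $\sum_i\varepsilon_ia_ie_i$ with orthonormal $e_i$. Suppose also that flipping one sign changes the law of the data by at most $1/2$ in total variation. Then every estimator has worst-case mean squared error at least $\frac14\sum_ia_i^2$.
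\end{enumerate}
Moreover, $\TV\le\frac12\sqrt{\chi^2}$ and $1+\chi^2(\P^n\|\Q^n)=(1+\chi^2(\P\|\Q))^n$. In particular, $\chi^2(\P\|\Q)\le1/(4n)$ implies $\TV(\P^n,\Q^n)\le1/2$.
\end{theoremA}

\begin{theoremA}[Median of means; see \citealp{lugosi19}]\label{ext:mom}
For every $N$ and $\delta\in(0,1)$ there is an estimator of the mean of $N$ i.i.d.\ complex random variables with the following property. If $\sigma^2=\E|Z|^2<\infty$, its error is at most $C\sigma\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$, where $C$ is an absolute constant.
\end{theoremA}

One applies the median of means to the real and imaginary parts. If the required number of blocks exceeds $N$, the estimator $0$ satisfies the bound.

\begin{theoremA}[Integrated three-lines inequality; \citealp{hirschman52}]\label{ext:strip}
Let $\varsigma>1$ and $\vartheta=1/(2\varsigma-1)$. There is a probability measure $\upsilon$ on the line $\re\zeta=\varsigma$ with the following property. If $F$ is continuous on the strip $1/2\le\re\zeta\le\varsigma$, analytic inside it and bounded by $C_0$, then
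\[
|F(1)|\le C_0^{1-\vartheta}\exp\Big(\vartheta\int\log|F|\dd\upsilon\Big)\le C_0^{1-\vartheta}\Big(\int|F|\dd\upsilon\Big)^\vartheta.
\]
\end{theoremA}

Here $\vartheta\upsilon$ is the harmonic measure of the strip at the point $1$, restricted to the right boundary line.

\end{document}
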